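# Polynomial Time Learning of Unordered Tree Contraction Patterns with One Refinement Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree contraction pattern (TC-pattern) is an unordered tree in which certain vertices, called contractible, stand for arbitrary connected pieces of a data tree. Yoshimura and Shoudai showed that, over an infinite alphabet, TC-patterns whose contractible vertices have degree at most a constant $d$ are polynomial time inductively inferable from positive data. In this paper, we give a short proof of their theorem, based on one refinement operator. The exponents in our time bounds do not depend on $d$.

## 1 Introduction

Tree structured patterns describe what a collection of tree structured data has in common. Examples are unordered term trees [7, 9] and the TC-patterns of Yoshimura and Shoudai [10]. For contractible vertices of degree at most $d$, the learnability theorem of [10] rests on two algorithms. The first decides whether a tree with $N$ vertices matches a pattern with $n$ vertices. The second finds a minimally generalized pattern explaining a set $S$ of trees, over an infinite alphabet. We prove both algorithmic results and the learnability theorem, with the following bounds.

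| Problem | Bound in [10] | This paper |
|---|---|---|
| Matching | $O(nN^{\max\{d-1,1.5\}})$ | $O(nN^{1.5})$ |
| Minimal language | $O(N_{\min}^{d+1}N_{\max}^{\max\{d-1,1.5\}}\lvert S\rvert\lvert\Sigma(S)\rvert)$ | $O(N_{\min}^{2.5}N_{\max}\lvert S\rvert\lvert\Sigma(S)\rvert)$ |

Here $N_{\min}$ and $N_{\max}$ are the least and greatest sizes of a tree in $S$, and $\Sigma(S)$ is the set of labels occurring in $S$. Our bounds imply those of [10] for every $d\ge1$.

The main difficulty is to specialize a pattern by local steps without violating the degree bound on the way. Two groups of refinement operators are used for this in [10]. We use only the replacement of a vertex by a star. One observation shows that this suffices: if a connected piece of a tree has at most $d$ outgoing edges, and we remove from it an endpoint of one of them, then every remaining component again has at most $d$ outgoing edges. In the matching algorithm, one recurrence replaces the three rules for contractible vertices and their covering procedure.

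Several ingredients are borrowed. Bottom-up matching and greedy refinement follow [10], and the size of the second operator group there suggests that it also uses stars. Our recurrence is the one of Kilpeläinen and Mannila for tree inclusion [4] (see also [1]). Bipartite matching between children is classical for subtree isomorphism [6] and is used for term trees in [5, 9]. The fresh label argument of Lemma 1 is standard, and learning by minimal languages is due to Angluin [2] (see also [8]). Our comparisons refer to the text of the short version of [10], which omits the proofs. Its figures and the longer proceedings version were not available to us.

Apart from bipartite matching, our proofs are self-contained. In a bipartite graph with $p$ vertices and $q$ edges, a maximum matching can be found in $O((p+q)\sqrt p)$ time. One augmenting path search takes $O(p+q)$ time, and either enlarges a given matching or shows that it is maximum [3].

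## 2 Preliminaries

Let $\Sigma$ be an infinite alphabet and let $*\notin\Sigma$. A *TC-pattern*, or *pattern*, is a finite rooted unordered tree with vertex labels in $\Sigma\cup\{*\}$. The vertices labeled $*$ are *contractible*. (In [10] they also carry labels from $\Sigma$, which play no role in matching.) A *tree* is a pattern with no contractible vertex. Isomorphic patterns are identified.

The *degree* of a vertex is its number of neighbors, and its *type* is the pair of its label and degree. We fix $d\ge1$ and denote by $\mathcal P_d$ the set of patterns whose contractible vertices have degree at most $d$. Other vertices may have any degree. Constants in $O(\cdot)$ may depend on $d$, and labels are compared in constant time.

**Definition 1.** For patterns $s$ and $t$ with roots $r_s$ and $r_t$, we write $s\preceq t$ if $V(s)$ has a partition into nonempty connected *witness sets* $W(v)$, $v\in V(t)$, such that

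1. $r_s\in W(r_t)$;
2. distinct $u,v\in V(t)$ are adjacent if and only if an edge of $s$ joins $W(u)$ and $W(v)$;
3. if $v$ is uncontractible, then $W(v)$ is a single vertex with the label of $v$.

A tree $T$ *matches* $t$ if $T\preceq t$. The *language* $L(t)$ is the set of trees matching $t$. We say that $t$ *explains* $S$ if $S\subseteq L(t)$.

The relation $\preceq$ is transitive: if $W'$ witnesses $s'\preceq s$ and $W$ witnesses $s\preceq t$, then the sets $\bigcup_{u\in W(v)}W'(u)$ witness $s'\preceq t$.

Suppose that $s\preceq t$. Since $s$ has no cycle, at most one edge joins any two witness sets. Hence the edges leaving $W(v)$ correspond bijectively to the edges at $v$. In particular, *the type of every uncontractible vertex of $t$ occurs in $s$*.

**Lemma 1.** *$L(s)\subseteq L(t)$ if and only if $s\preceq t$.*

*Proof.* The "if" part is transitivity. Conversely, choose $a\in\Sigma$ not occurring in $t$, and obtain $T$ from $s$ by changing every $*$ to $a$. Then $T\in L(s)\subseteq L(t)$. No relabeled vertex can form the witness set of an uncontractible vertex of $t$. So the partition witnessing $T\preceq t$ also witnesses $s\preceq t$. ∎

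## 3 A Polynomial Time Algorithm for Pattern Matching

**TC-PATTERN MATCHING**
**Instance:** A pattern $t\in\mathcal P_d$ with $n$ vertices and a tree $T$ with $N$ vertices.
**Question:** Is $T\in L(t)$?

We write $Ch(v)$ for the set of children of $v$, and $t[v]$ for the subtree consisting of $v$ and its descendants. For $v\in V(t)$ and $x\in V(T)$, we define the following.

- $M(v,x)$ is the statement $T[x]\preceq t[v]$.
- $G(v,x)$ is the bipartite graph on $Ch(v)$ and $Ch(x)$ whose edges are the pairs $(c,y)$ satisfying $M(c,y)$.
- A *placement* of $P\subseteq Ch(v)$ below $x$ assigns to each $c\in P$ a proper descendant $x_c$ of $x$ satisfying $M(c,x_c)$, so that the subtrees $T[x_c]$ are pairwise disjoint.
- $F(v,x)$ is the family of subsets of $Ch(v)$ that have a placement below $x$.

**Lemma 2.**

1. *For contractible $v$, $M(v,x)$ holds if and only if $Ch(v)\in F(v,x)$.*
2. *For uncontractible $v$, $M(v,x)$ holds if and only if $v$ and $x$ have the same label and $G(v,x)$ has a (possibly empty) perfect matching.*
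3. *$F(v,x)$ is obtained from $F=\{\emptyset\}$ by executing, for each $y\in Ch(x)$,*
$$F:=\bigl\{P\cup Q \bigm| P\in F,\ \ Q\in F(v,y)\cup\{\{c\}\mid c\in Ch(v),\ M(c,y)\}\bigr\}.$$

*Proof.* Suppose that $W$ witnesses $M(v,x)$. The set $W(v)$ is connected and contains $x$. Deleting it from $T[x]$ therefore leaves one subtree $T[x_c]$ for each $c\in Ch(v)$, and the other witness sets show $M(c,x_c)$. Conversely, given a placement of $Ch(v)$, the part of $T[x]$ outside the placed subtrees is connected and contains $x$. It can serve as $W(v)$, subject only to condition 3 of Definition 1. This proves (1). This part equals $\{x\}$ exactly when the $x_c$ are precisely the children of $x$, which proves (2).

For (3), a placement below $x$ splits into its parts in the subtrees $T[y]$, $y\in Ch(x)$. Each part either lies below $y$ or consists of one $c$ placed at $y$. Conversely, such parts lie in disjoint subtrees. They combine into a placement if we keep just one position for each $c$ that is placed more than once. ∎

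**Theorem 1.** *TC-PATTERN MATCHING is solvable in $O(nN^{1.5})$ time.*

*Proof.* Reject if $n>N$. Otherwise use Lemma 2 to compute all $M(v,x)$, children before parents, and return $M(r_t,r_T)$. We compute $F(v,x)$ only for contractible $v$, where it has at most $2^d$ members.

Put $w(v,x)=(|Ch(v)|+1)(|Ch(x)|+1)$. A pair $(v,x)$ costs $O(w(v,x))$ if $v$ is contractible, and $O(w(v,x)\sqrt N)$ otherwise. The sum of all $w(v,x)$ is less than $4nN$. ∎

## 4 A Polynomial Time Algorithm for the Minimal Language Problem

**MINIMAL LANGUAGE PROBLEM**
**Instance:** A nonempty finite set $S$ of trees.
**Problem:** Find $t\in\mathcal P_d$ explaining $S$ such that no $s\in\mathcal P_d$ satisfies $S\subseteq L(s)\subsetneq L(t)$.

Fix a tree $T_0\in S$ with $N_{\min}$ vertices.

**Definition 2.** Let $v$ be a contractible vertex of $t\in\mathcal P_d$. A *refinement* of $t$ at $v$ replaces $v$ by a star, consisting of a *center* with any label in $\Sigma\cup\{*\}$ and $k\ge0$ contractible *outer vertices*. The star must not be a single contractible vertex. Each old edge at $v$ is reattached to some vertex of the star. If $v$ was the root, some vertex of the star becomes the root.

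A refinement is *admissible* if it belongs to $\mathcal P_d$ and its center either is contractible or has a type occurring in $T_0$.

Every refinement $t'$ satisfies $t'\preceq t$, with the star as the witness set of $v$ and singletons elsewhere. The next lemma is the key step.

**Lemma 3.** *Let $s,t\in\mathcal P_d$ with $T_0\preceq s$, and let $W$ witness $s\preceq t$. If $v\in V(t)$ is contractible and $W(v)$ is not a single contractible vertex, then $s\preceq t'$ for some admissible refinement $t'$ of $t$ at $v$.*

*Proof.* At most $d$ edges leave $W(v)$. Choose $x\in W(v)$ incident with one of them, or arbitrarily if there is none. Then at most $d-1$ of these edges are not incident with $x$.

Split $W(v)$ into $\{x\}$ and the components of $W(v)\setminus\{x\}$, and keep the other witness sets. Each component is joined to $x$ by exactly one edge and is joined to no other component. So the new partition witnesses $s\preceq t'$ for a refinement $t'$ at $v$ whose center has the type of $x$ and whose outer vertices correspond to the components.

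Each outer vertex has degree at most $1+(d-1)=d$. If $x$ is contractible, its degree is at most $d$ because $s\in\mathcal P_d$. Otherwise its type occurs in $T_0$ because $T_0\preceq s$. All other degrees are unchanged, so $t'$ is admissible. ∎

---

**Algorithm** MINL;
**Input:** A nonempty finite set $S$ of trees.

**Step 1:** Let $t$ be a single unmarked contractible vertex.

**Step 2:** While $t$ has an unmarked contractible vertex $v$, do the following. If an admissible refinement of $t$ at $v$ explains $S$, replace $t$ by it, keeping the old marks and leaving the new vertices unmarked. Otherwise mark $v$.

**Step 3:** Output $t$.

---

For example, let $d=2$ and $S=\{r(a(b,c,c)),\ r(a(b,e,e))\}$ in term notation. The pattern $r(*(b))$ explains $S$. Labeling its contractible vertex, or splitting it into two contractible vertices, gives no pattern in $\mathcal P_2$ explaining $S$. A star with center $a$ and two outer vertices gives $r(a(b,*,*))$, which does explain $S$.

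**Theorem 2.** *MINL solves the MINIMAL LANGUAGE PROBLEM, and can be implemented in $O(N_{\min}^{2.5}N_{\max}|S||\Sigma(S)|)$ time.*

*Proof. Termination.* The current pattern always lies in $\mathcal P_d$ and explains $S$, so it has at most $N_{\min}$ vertices. Each refinement increases the number of vertices plus the number of uncontractible vertices, and marked vertices are never removed. Hence Step 2 performs at most $2N_{\min}$ refinements and $N_{\min}$ markings.

*Minimality.* Let $t$ be the output, and suppose that $S\subseteq L(s)\subsetneq L(t)$ with $s\in\mathcal P_d$. By Lemma 1, some $W$ witnesses $s\preceq t$. Since $s$ and $t$ are not isomorphic, $t$ has a contractible vertex $v$ for which $W(v)$ is not a single contractible vertex.

Let $t_1$ be the pattern at the moment when $v$ was marked. All later refinements took place at other vertices, so $t\preceq t_1$ with witness set $\{v\}$ for $v$. Thus $s\preceq t_1$ with witness set $W(v)$ for $v$. Lemma 3 gives an admissible refinement $t'$ of $t_1$ at $v$ with $S\subseteq L(s)\subseteq L(t')$. This contradicts the marking of $v$.

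*Running time.* Outer vertices are interchangeable, so we may assume that the old edges and the root use only the center and the first $d+1$ outer vertices. This gives at most $(d+2)^{d+1}=O(1)$ ways to assign them. The type of the center then determines $k$, and hence the refinement.

A contractible center has at most $d+1$ possible types. The degrees in $T_0$ sum to less than $2N_{\min}$, so they take $O(\sqrt{N_{\min}})$ distinct values, and $T_0$ has $O(\sqrt{N_{\min}}\,|\Sigma(S)|)$ types. In total, MINL therefore makes
$$O(N_{\min}^{1.5}|S||\Sigma(S)|)$$
matching tests, each on a pattern of size $O(N_{\min})$. By Theorem 1 it runs in $O(N_{\min}^{2.5}N_{\max}^{1.5}|S||\Sigma(S)|)$ time. This suffices for learnability, and for the bound of [10] when $d\ge2$.

*Saving a factor $\sqrt{N_{\max}}$.* For the current pattern and each $T\in S$, store a maximum matching of every $G(u,x)$ with $u$ uncontractible. To test a refinement at $v$, proceed as in Theorem 1, but start from the following matchings.

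- If $u$ is an old vertex, the subtree at no more than one of its children has changed. So $G(u,x)$ has changed at no more than one vertex. The stored matching, without its edge at that vertex, is within two edges of maximum.
- If $u$ is the new center, all but at most $d$ of its children are contractible leaves, since each other child accounts for a different old edge at $v$. In $G(u,x)$ these leaves are adjacent to all of $Ch(x)$. Matching as many of them as possible comes within $d$ edges of maximum.

In both cases $O(1)$ augmenting path searches give a maximum matching, which we store if the refinement is accepted. Every pair $(u,x)$ now costs $O(w(u,x))$. So a test costs $O(N_{\min}N_{\max})$, and the stated bound follows. ∎

## 5 Conclusions

A *positive presentation* of a language $L$ is an infinite sequence whose set of terms is $L$. A learner reads such a sequence and outputs a pattern after each term. It is *consistent* if its output always explains the examples read, and *conservative* if it changes its output only when that output fails to explain them.

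A class is *polynomial time inductively inferable from positive data* if it has a consistent and conservative learner with two properties. Each update takes time polynomial in the total size of the examples read. On every positive presentation of every $L$ in the class, the output is eventually a fixed pattern with language $L$.

**Theorem 3.** *For an infinite alphabet $\Sigma$ and every constant $d\ge1$, the class $\{L(t)\mid t\in\mathcal P_d\}$ is polynomial time inductively inferable from positive data.*

*Proof.* Run MINL on the first example $T_1$. Afterwards, keep the current pattern if the new example matches it, and otherwise run MINL on all examples read. This learner is consistent and conservative, and its updates take polynomial time by Theorems 1 and 2.

Every output is matched by $T_1$. There are only finitely many such patterns, since each is determined by a partition of $V(T_1)$ and a choice of singletons that keep their labels. A discarded pattern fails on an example already read, so it never returns. Hence the output stabilizes at some $t$.

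The target language $L$ satisfies $L\subseteq L(t)$ by consistency. Since MINL computed $t$ from a subset of $L$, minimality gives $L=L(t)$. ∎

This establishes the learnability theorem of [10], together with its time bounds for both underlying problems, under the same assumptions.
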